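# A quadratic lower bound for finite-dimensional Gaussian process prediction, and an algorithm that nearly attains it

Claude

*Autonomous unpublished manuscript*

## Abstract

The best Gaussian process (GP) predictor in the span of the first $m$ eigenfunctions takes $O(n^3)$ operations to compute directly from $n$ observations. We study how far this cost can be reduced when the inputs are i.i.d., the first $m$ eigenfunctions are known, and the omitted eigenvalues are at most $\sigma^2/n$, where $\sigma^2$ is the noise variance. Already for $m=1$, coming within a fixed factor less than 2 of the optimal generalization error requires $\Omega(n^2)$ covariance evaluations in the worst case. Conversely, in exact arithmetic, both this predictor and the full GP predictor can be computed to any prescribed accuracy at expected cost $O(nm^2)+\tilde O(n^2)$. The reason is that, with high probability, the omitted part of the covariance matrix plus the noise is block diagonal up to a polylogarithmic spectral factor, with blocks of logarithmic size.

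## 1 Introduction

The cubic cost of GP regression has prompted many approximations based on a small number of basis functions. Projected Bayes Regression (PBR) retains $m$ eigenfunctions of the covariance and costs $O(nm^2)$ (Zhu *et al.*, 1997). Ferrari Trecate, Williams and Opper (1999) found the best predictor $g^o$ in the same space. Since it costs $O(n^3)$, they proposed a compromise $h^o$ costing $O(n^2m)$. They also suggested choosing $m$ from the *detaching point*, where the eigenvalues fall to $\sigma^2/n$. We ask what the accuracy of $g^o$ really costs at this model size.

The known complexity results involve the effective dimension $d$ of the kernel matrix. Dereziński, Musco and Yang (2025) solve the GP equations, for arbitrary inputs and without eigenfunctions, in time $\tilde O(n^2+d^\omega)$. Here $\omega$ is the matrix multiplication exponent and $\tilde O$ hides logarithmic factors. This gives no gain over a fast direct solver when $d$ is of order $n$, which can happen even if the detaching rule gives $m=1$.

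In the other direction, Cesa-Bianchi *et al.* (2015) bound from below the number of kernel evaluations needed to minimize a training objective. Fernández *et al.* (2019) prove an $\Omega(nd)$ bound for recovering the coefficient vector, and point out that it does not address predictive performance.

We obtain three results, all for i.i.d. inputs and for $m$ at or beyond the detaching point:

1. In the worst case, $\Omega(n^2)$ covariance evaluations are needed to come within a fixed factor less than 2 of the generalization error of $g^o$. This holds for $m=1$ and for adaptive, randomized, nonlinear algorithms that know the first eigenfunction and all the eigenvalues (Theorem 6).

2. Given the first $m$ eigenpairs, $g^o$ and the GP predictor can be computed to any accuracy with $O(nm^2)+\tilde O(n^2)$ expected arithmetic operations (Theorem 10). No smoothness or boundedness of the eigenfunctions is assumed.

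3. Adding a block-diagonal matrix with blocks of size at most $k$ to the rank-$m$ covariance gives, with probability close to one, a preconditioner with condition number $n^{1/k}\,\mathrm{poly}(k,\log n)$. The exponent $1/k$ is optimal (Theorems 9 and 11).

Low-rank plus block-diagonal approximations are well known (Quiñonero-Candela and Rasmussen, 2005), and they and their sparse relatives have been used as preconditioners (Cutajar *et al.*, 2016; Kaminetz and Webber, 2026). Our contribution is the choice of blocks and a guarantee valid for every input distribution. Mei *et al.* (2022) show that the omitted part is close to a multiple of the identity under hypercontractivity, concentration and spectral assumptions. Theorem 11 shows that in general even an arbitrary diagonal is insufficient.

## 2 Problem statement

We observe $t_i=f(x_i)+\epsilon_i$ for $i=1,\dots,n$, with $n\ge2$. The inputs $x_i\sim p$, the noises $\epsilon_i\sim N(0,\sigma^2)$ and the zero-mean GP $f$ are independent. The covariance of $f$ is assumed to have the pointwise expansion

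$$C(x,y)=\sum_{j\ge1}\lambda_j\varphi_j(x)\varphi_j(y),\qquad \lambda_1\ge\lambda_2\ge\dots\ge0,\qquad \kappa\doteq\sigma^{-2}\sum_j\lambda_j<\infty,$$

where the $\varphi_j$ are orthonormal in $L^2(p)$. Write $\bar x$, $\bar t$ for the data vectors and $\mathcal D_n=\{\bar x,\bar t\}$. For $m\le n$, let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$ and let $\Phi$ be the $n\times m$ matrix with entries $\varphi_j(x_i)$. The covariance of $\bar t$ given $\bar x$ is

$$H=\Phi\Lambda\Phi'+K+\sigma^2I,$$

where $K\succeq0$ collects the terms with $j>m$. With $\alpha=H^{-1}\bar t$, the GP predictor and its projection on $\mathcal M=\mathrm{Span}\{\varphi_1,\dots,\varphi_m\}$ are

$$\hat f(x)=\sum_i\alpha_iC(x,x_i),\qquad g^o(x)=\sum_{j\le m}(\Lambda\Phi'\alpha)_j\,\varphi_j(x).\tag{1}$$

The generalization error of a predictor $s$ is $E^g_s=\mathrm E(t^*-s(x^*))^2$, where $(x^*,t^*)$ is a fresh observation. Using $L^2(p)$ norms, orthogonality gives

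$$E^g_s=E^g_{\hat f}+\mathrm E\|s-\hat f\|^2,\qquad\text{and}\qquad E^g_s=E^g_{g^o}+\mathrm E\|s-g^o\|^2\ \text{ if }s\in\mathcal M.\tag{2}$$

**Definition 1** *For $\theta\ge1$, the order $m$ is $\theta$-adequate if $n\lambda_{m+1}\le\theta\sigma^2$.*

The detaching rule corresponds to $\theta=1$.

**Definition 2** *An algorithm is given $p$, $\sigma^2$, the eigenvalues, $\varphi_1,\dots,\varphi_m$, the data and the test input. It may use randomness and may evaluate $C$ at any adaptively chosen pairs of points. Function evaluations and exact arithmetic operations have unit cost.*

## 3 A lower bound on the cost

We construct a problem in which the observations of $\varphi_1$ are corrupted by omitted components. Other observations carry information about these components, but the algorithm has to search for them.

Take $\sigma^2=1$ and $p$ uniform on $[0,1]$. Fix $\theta\ge1$ and an integer $L\ge6$, and for large $n$ set

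$$N=\lfloor n/(2L^2)\rfloor,\qquad q=L^{-2},\qquad v=(\theta-1/L)/L.$$

The covariance depends on a permutation $\pi$ of $\{1,\dots,N\}$ and on unit vectors $u_1,\dots,u_N\in\mathbb R^L$. Let $w\in\mathbb R$ and $\xi_1,\dots,\xi_N\in\mathbb R^L$ be independent standard Gaussians. Define $f$ to be constant on the following disjoint intervals, called cells, and zero elsewhere.

| Cell | Length | Value of $f$ |
|---|---|---|
| signal cell $(a,\pm)$, $a\le N$ | $q/(2n)$ | $\pm w+\sqrt L\,u_a'\xi_{\pi(a)}$ |
| helper cell $(b,l)$, $b\le N$, $l\le L$ | $L/n$ | $\sqrt v\,\xi_{bl}$ |
| remote cell | $n^{-2}$ | $n^2w$ |

Let $\psi(x)$ be the coefficient of $w$ in $f(x)$. By the sign symmetry it is orthogonal to the coefficient functions of the $\xi_{bl}$. These have disjoint supports for different $b$, and for $b=\pi(a)$ their Gram matrix is $n^{-1}[(\theta-1/L)I+u_au_a'/L]$. Therefore

$$\varphi_1=\psi/\|\psi\|,\qquad\lambda_1=n^2+Nq/n,\qquad\lambda_2=\theta/n,\qquad\sum_{j>1}\lambda_j\le\theta.$$

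The eigenvalues, $\varphi_1$ and $C(x,x)$ do not depend on $(\pi,u)$. For $m=1$ we have $g^o=\mathrm E[w|\mathcal D_n]\,\psi$, so

$$E^g_{g^o}\le1+\theta+\lambda_1\,\mathrm E\,\mathrm{Var}(w|\mathcal D_n).\tag{3}$$

Call an index $a$ *single* if exactly one input lies in its two signal cells. Let $n_1$ be the number of single indices and $n_2$ the number of other inputs in signal cells. Then $\mathrm En_1\le Nq$ and $\mathrm En_2\le Nq^2$.

Three lemmas prepare the theorem. In this section $o(1)$ refers to $n\to\infty$ with $L$ and $\theta$ fixed.

**Lemma 3** *Let $\nu_L=\mathrm E(1+vP)^{-1}$, where $P$ is Poisson with mean $L$. Uniformly in $(\pi,u)$,*

$$\mathrm E\,\mathrm{Var}(w|\mathcal D_n)\le(1+o(1))\,\frac{e^q(1+L\nu_L)}{Nq}.$$

**Proof.** Let $n_{bl}$ count the inputs in helper cell $(b,l)$. Given the helper observations, the $\xi_{bl}$ are independent with variances $(1+vn_{bl})^{-1}$. Using only these observations and those of the single indices gives $\mathrm{Var}(w|\mathcal D_n)\le(1+J)^{-1}$, where

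$$J=\sum_{a\text{ single}}\Big(1+L\sum_l\frac{u_{al}^2}{1+vn_{\pi(a)l}}\Big)^{-1}.$$

The probability that $a$ is single tends to $qe^{-q}$. Conditionally on that event, each $n_{bl}$ converges in law to $P$. By Jensen's inequality,

$$\mathrm EJ\ge(1-o(1))Nqe^{-q}/(1+L\nu_L),$$

which is of order $n$. Moving one input changes $J$ by at most 2. McDiarmid's inequality then gives $\Pr(J<\mathrm EJ-n^{2/3})\le\exp(-n^{1/3}/2)$, and the claim follows. $\square$

For the next two lemmas, draw $\pi$ and the $u_a$ uniformly and independently. Fix $\bar x$ with no input in the remote cell, and fix a deterministic algorithm making at most $Q$ evaluations.

An evaluation of $C$ depends on $(\pi,u)$ only when its arguments lie in a signal cell $(a,\pm)$ and a helper cell $(b,l)$. Its value is then $\sqrt{Lv}\,u_{al}$ if $\pi(a)=b$, and zero otherwise. In the first case we say that $a$ is *exposed*. We strengthen the answers so that they report each exposure together with the whole vector $u_a$. Let $F$ be the number of exposed indices.

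**Lemma 4** *For every $y>0$, we have $y\,\mathrm EF\le(1+L+\theta)n+e^{y+1}Q/N$.*

**Proof.** Consider first the reference law $\Pr_0$ under which $\bar t\sim N(0,I)$ independently of $(\pi,u)$. Given $u$ and $\bar t$, the run up to the exposure of the $j$th new index is determined by the times of these $j$ exposures. Such a run prescribes $j$ values of $\pi$. Since $N!/(N-j)!\ge(N/e)^j$,

$$\Pr\nolimits_0(F\ge j)\le\binom Qj\frac{(N-j)!}{N!}\le\frac{(eQ/N)^j}{j!}.$$

Hence $\ln\mathrm E_0e^{yF}\le e^{y+1}Q/N$. The relative entropy of the true law of $(\pi,u,\bar t)$ with respect to $\Pr_0$ is

$$\mathrm{KL}=\tfrac12\mathrm E[\mathrm{Tr}(H-I)-\ln\det H]\le(1+L+\theta)n.$$

Now apply the Donsker–Varadhan inequality $y\,\mathrm EF\le\mathrm{KL}+\ln\mathrm E_0e^{yF}$. $\square$

The next lemma combines the van Trees argument (Gill and Levit, 1995) with a count of revealed coordinates, in the spirit of Schramm and Steif (2010).

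**Lemma 5** *Any estimate $\hat w$ computed from $\bar t$ and the answers satisfies*

$$\mathrm E(\hat w-w)^2\ge\Big(1+\frac{L-3}{L(L-5)}\,n_1+n_2+\sqrt{3N\,\mathrm EF}\Big)^{-1}.$$

**Proof.** We may assume $\mathrm E\hat w^2<\infty$. Given $(\pi,u,\xi,\bar t)$, the estimate is fixed and $w$ is Gaussian. The derivative of its log density is

$$S=-w+\sum_i\psi(x_i)\epsilon_i.$$

Thus $\mathrm E[(\hat w-w)S]=1$.

Let $\mathcal G_0$ be generated by $w,\pi,\xi,\bar t$ and the $u_a$ with $a$ not single. Let $\mathcal G_r$ include the first $r$ answers as well, and put $S_r=\mathrm E[S|\mathcal G_r]$. Since $\hat w-w$ is $\mathcal G_Q$-measurable, the Cauchy–Schwarz inequality gives

$$\mathrm E(\hat w-w)^2\ge1/\mathrm ES_Q^2.$$

For a single index $a$, write $\epsilon_{(a)}$ for the noise in its observation and $Y_a=\sqrt L\,u_a'\xi_{\pi(a)}$. Of the pair $(u_a,\epsilon_{(a)})$, the field $\mathcal G_0$ reveals only $Y_a+\epsilon_{(a)}$. These pairs are therefore independent given $\mathcal G_0$.

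The index exposed at step $r$, if any, is $\mathcal G_{r-1}$-measurable, so the unexposed pairs keep their conditional law. The martingale $S_r$ consequently moves only when a single index is first exposed, and then by $\pm(\epsilon_{(a)}-\mathrm E[\epsilon_{(a)}|\mathcal G_{r-1}])$. It follows that

$$\mathrm ES_Q^2-\mathrm ES_0^2\le\mathrm E\sum_{a\text{ single, exposed}}\epsilon_{(a)}^2\le\sqrt{3N\,\mathrm EF},$$

where the last step uses Cauchy–Schwarz and $\mathrm E\epsilon_{(a)}^4=3$.

Finally, $S_0$ is obtained from $S$ by replacing each $\epsilon_{(a)}$ with $\mathrm E[\epsilon_{(a)}|\mathcal G_0]$. Given $(\pi,\xi)$, its terms are independent and centred. The unchanged terms contribute $1+n_2$ to $\mathrm ES_0^2$.

Each replaced term is, up to sign, the location score of $Y_a+\epsilon_{(a)}$. Independent noise cannot increase Fisher information, so its conditional second moment is at most the Fisher information of $Y_a$. The density of $Y_a$ is proportional to $(1-y^2/R^2)_+^{(L-3)/2}$, with $R^2=L|\xi_{\pi(a)}|^2$. A Beta integral gives its Fisher information as

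$$\frac{(L-2)(L-3)}{(L-5)R^2}.$$

Averaging with $\mathrm E|\xi_b|^{-2}=1/(L-2)$ completes the proof. $\square$

**Theorem 6** *Let $\theta\ge1$ and $\rho<1+\theta$. There is $c>0$ such that, for all large $n$, there is a family of covariances on $[0,1]$, with uniform $p$ and $\sigma^2=1$, having the following properties. Its members share their eigenvalues, their first eigenfunction and their diagonal, and $m=1$ is $\theta$-adequate. For $m=1$, every predictor $s$ computed with at most $cn^2$ evaluations of $C$ satisfies*

$$E^g_s\ge\rho\,E^g_{g^o}$$

*for some member of the family.*

**Proof.** Use the family above, with $L$ to be chosen. In Lemma 4 take $Q=\lfloor cn^2\rfloor$ and $c=e^{-y-1}$. For large $n$ this gives $\mathrm EF\le(1+L+\theta+3L^2)n/y$. Choose $y$, depending only on $L$ and $\theta$, so that $\sqrt{3N\,\mathrm EF}\le Nq^2$.

Fix the random choices of the algorithm and a test input $x^*$ in the remote cell, and put $\hat w=s(x^*)/n^2$. With probability at least $1-1/n$, no training input is remote. Apply Lemma 5 on that event and average over $\bar x$ by Jensen's inequality. The remote cell has probability $n^{-2}$, so the average of $E^g_s$ over $(\pi,u)$ is at least

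$$(1-o(1))\,\frac{n^2}{Nq}\Big(\frac{L-3}{L(L-5)}+2q\Big)^{-1}.$$

By (3) and Lemma 3, some member of the family has

$$\frac{E^g_s}{E^g_{g^o}}\ge(1-o(1))\Big[e^q(1+L\nu_L)\Big(\frac{L-3}{L(L-5)}+2q\Big)\Big]^{-1}.$$

As $L\to\infty$ we have $\nu_L\to1/(1+\theta)$, so the square bracket tends to $1/(1+\theta)$. It suffices to take $L$ large. $\square$

**Remark:** The remote cell serves only to make the error in $w$ dominate $E^g$. If we set $f=0$ there, the covariances are bounded independently of $n$. A predictor $\hat w\psi\in\mathcal M$ then exceeds the plateau $\sigma^2+\sum_{j>1}\lambda_j$ by exactly $\lambda_1\mathrm E(\hat w-w)^2$. For algorithms that output an element of $\mathcal M$, the same proof gives the factor $\rho$ for this excess.

## 4 Attaining the bound

We return to general $C$, $p$ and $\sigma^2$, with a $\theta$-adequate order $m$. Fix an integer $k\ge1$ and $0<\beta\le1$, and set

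$$\ell=\lceil\log_2n\rceil,\qquad\eta=\frac1{200k^2\ell^4},\qquad\gamma=200\,\theta k^3\ell^4(n/\beta)^{1/k},\qquad\delta=\frac\theta\gamma.\tag{4}$$

Then $\delta k/\eta=(\beta/n)^{1/k}\le1$ and $\delta/\eta\le1/2$.

The square-summable vectors $z_i=(\gamma\sigma^2)^{-1/2}(\sqrt{\lambda_j}\varphi_j(x_i))_{j>m}$ are i.i.d. Their law $\mu$ satisfies $\int zz'd\mu\preceq(\delta/n)I$, and the operator $Z$ with these columns satisfies $Z'Z=K/(\gamma\sigma^2)$. For a set $A$ of indices, let $Z_A$ contain the corresponding columns and define

$$U_A=Z_A(I+Z_A'Z_A)^{-1/2},\qquad P_A=U_AU_A'=I-(I+Z_AZ_A')^{-1}.$$

The operator $P_A$ increases with $A$, has rank at most $|A|$, and is bounded by both $I$ and $Z_AZ_A'$. Markov's inequality gives

$$\mu\{z:z'P_Az>\eta\}\le\frac1\eta\int z'P_Az\,d\mu\le\frac{\delta|A|}{n\eta}.\tag{5}$$

We form blocks $A_1,\dots,A_n$ as follows. Initially all indices are *free*. At step $r$, if $r$ is no longer free, set $A_r=\emptyset$. Otherwise start from $A=\{r\}$. While some free $j\notin A$ has $z_j'P_Az_j>\eta$, add the smallest such $j$ to $A$. When none remains, set $A_r=A$; its members cease to be free.

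Write $U_r$ and $P_r$ for $U_{A_r}$ and $P_{A_r}$. Let $\mathrm{bd}(K)$ be $K$ with the entries between different blocks set to zero.

We need two lemmas. The first is the adapted matrix Chernoff bound of Tropp (2011), in the form obtained by taking the Laplace parameter equal to $1/R$.

**Lemma 7** *Let $X_r$ be a finite sequence of $d\times d$ matrices adapted to $(\mathcal F_r)$. Suppose that $0\preceq X_r\preceq RI$ and $\sum_r\mathrm E[X_r|\mathcal F_{r-1}]\preceq VI$ almost surely. Then, for $y>0$,*

$$\Pr\Big(\Big\|\sum_rX_r\Big\|>(e-1)V+Ry\Big)\le de^{-y}.$$

**Lemma 8** *With probability at least $1-\beta-1/n$, all blocks have at most $k$ elements, and*

$$\sum_{j\notin A}\min(\eta,z_j'P_Az_j)\le4k\ell\eta\quad\text{whenever }1\le|A|\le k,\tag{6}$$

$$\sum_{s\ne r}\|U_s'U_r\|^2\le R\doteq\frac1{50\ell^3}\quad\text{for all }r.\tag{7}$$

**Proof.** A block with more than $k$ elements yields distinct $i_0,\dots,i_k$ such that each $i_l$ with $l\ge1$ passes the test for $A=\{i_0,\dots,i_{l-1}\}$. By (5), such a sequence exists with probability at most $n^{k+1}(\delta k/(n\eta))^k=\beta$.

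Fix $A$ and condition on $Z_A$. After division by $\eta$, the terms in (6) are independent, lie in $[0,1]$, and have total mean at most 1. The scalar Chernoff bound shows that (6) fails with probability at most $\exp(e-1-4k\ell)$. There are at most $n^k\le e^{k\ell}$ sets $A$, so the total failure probability is at most $1/n$.

For $s\ne r$, the bound $P_s\preceq Z_{A_s}Z_{A_s}'$ gives

$$\|U_s'U_r\|^2\le\sum_{j\in A_s}z_j'P_rz_j.$$

If $s>r$, the stopping rule makes this at most $k\eta$. The left side is symmetric in $r$ and $s$, so it is always at most $k\eta$. Together these bounds imply

$$\|U_s'U_r\|^2\le k\sum_{j\in A_s}\min(\eta,z_j'P_rz_j).$$

Summing and using (6) proves (7). $\square$

**Theorem 9** *Let $m$ be $\theta$-adequate and let $\gamma$ be given by (4). With probability at least $1-\beta-3/n$, all blocks have at most $k$ elements and*

$$\frac1{2\gamma}M\preceq H\preceq\frac32M,\qquad M\doteq\Phi\Lambda\Phi'+\mathrm{bd}(K)+\gamma\sigma^2I.$$

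**Proof.** Let $O$ be the matrix with blocks $U_s'U_r$ for $s\ne r$ and zero diagonal blocks, and put $\chi=\|O\|$. We shall show that $\chi\le1/2$. For independent columns this would resemble the conditioning of a random subdictionary (Tropp, 2008). The difficulty here is that the blocks depend on the sample.

*The free vectors.* Let $\mathcal F_r$ be generated by $A_1,\dots,A_r$ and their vectors, and put

$$\Omega_r=\{z:z'P_sz\le\eta\text{ for all }s\le r\}.$$

Since $P_A$ increases with $A$, given sets occur as the first $r$ blocks exactly when two conditions hold: the procedure run on their union alone produces them, and all other vectors lie in $\Omega_r$. Thus, given $\mathcal F_r$, the free vectors are i.i.d. with law $\mu(\cdot|\Omega_r)$. By (5), $\mu(\Omega_r)\ge1-\delta/\eta\ge1/2$, so this law is at most $2\mu$.

*The chance of joining a block.* If $j$ is free after step $r-1$, set

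$$h_{jr}(z)=\Pr(j\in A_r\mid\mathcal F_{r-1},\,z_j=z).$$

Otherwise set $h_{jr}=0$. Let $G_{jr}=\sum_{s\le r}h_{js}$. Because $(1-h)e^h\le1$, the process

$$\mathbf 1\{j\text{ is free after step }r\}\exp G_{jr}(z_j)$$

is a supermartingale for $\mathcal F_r\vee\sigma(z_j)$, starting at 1. It reaches $n^2$ with probability at most $n^{-2}$. Hence, with probability at least $1-1/n$,

$$G_{jr}(z_j)\le2\ln n+1\le3\ell\quad\text{for all }r\text{ and }j\in A_r.\tag{8}$$

*Earlier and later blocks.* Fix $b<n$, condition on $\mathcal F_b$, and put $W=[U_1,\dots,U_b]$. This operator has at most $n$ columns. For $r>b$, let $X_r=W'P_rW$ if this matrix has norm at most $R$ and $G_{jr}(z_j)\le3\ell$ for all $j\in A_r$. Otherwise let $X_r=0$. Since $P_r\preceq\sum_{j\in A_r}z_jz_j'$,

$$\mathrm E[X_r|\mathcal F_{r-1}]\preceq2\sum_{j=1}^n\int W'zz'W\;h_{jr}(z)\,\mathbf 1\{G_{jr}(z)\le3\ell\}\,d\mu(z).$$

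For every $j$ and $z$, we have $\sum_rh_{jr}(z)\mathbf 1\{G_{jr}(z)\le3\ell\}\le3\ell$. Therefore

$$\sum_{r>b}\mathrm E[X_r|\mathcal F_{r-1}]\preceq6\ell\delta\|W\|^2I.$$

Apply Lemma 7 with $y=3\ell$ and take a union bound over $b$, losing probability at most $1/n$. When (7) and (8) hold, $X_r=W'P_rW$ for all $r>b$. Also $\|W\|^2\le1+\chi$, because $U_s'U_s\preceq I$. So, with the probability stated in the theorem,

$$\big\|[U_1,\dots,U_b]'[U_{b+1},\dots,U_n]\big\|^2\le11\ell\delta(1+\chi)+3\ell R\quad\text{for all }b.\tag{9}$$

*Conclusion.* Split $O$ into $\ell$ matrices according to the most significant binary digit in which $s-1$ and $r-1$ differ. Each is a direct sum of matrices $\left(\begin{smallmatrix}0&Y\\Y'&0\end{smallmatrix}\right)$, where $Y$ is a submatrix of one of those in (9). Consequently

$$\chi^2\le11\ell^3\delta(1+\chi)+3\ell^3R\le0.055(1+\chi)+0.06,$$

which forces $\chi\le1/2$.

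With $D=\gamma\sigma^2I+\mathrm{bd}(K)$, we have $\gamma\sigma^2I+K=D^{1/2}(I+O)D^{1/2}$. This matrix therefore lies between $D/2$ and $3D/2$. The theorem follows from

$$\gamma^{-1}(\gamma\sigma^2I+K)\preceq\sigma^2I+K\preceq\gamma\sigma^2I+K.\qquad\square$$

**Theorem 10** *Let $m\le n$ be $\theta$-adequate and let $0<\varepsilon\le1$. There is a randomized algorithm returning a vector $\tilde\alpha$ whose substitution in (1) gives predictors $\tilde f$ and $\tilde g$ with*

$$E^g_{\tilde f}\le E^g_{\hat f}+\varepsilon\sigma^2,\qquad E^g_{\tilde g}\le E^g_{g^o}+\varepsilon\sigma^2.$$

*In the model of Definition 2, its cost averaged over the data and its random choices is*

$$O\Big(nm^2+\sqrt\theta\,n^2(\log n)^{7/2}\log\frac{n(1+\kappa)}\varepsilon\Big).$$

**Proof.** Take $k=\ell$ and $\beta=1/n$, so that $\gamma\le800\theta\ell^7$. Evaluate $H$ and $\Phi$. We first work on the event constructed in the proof of Theorem 9, which includes (6).

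*Finding the blocks.* Forming $K$ directly would cost $O(n^2m)$. We avoid this with the CountSketch of Charikar *et al.* (2002). Assign the indices independently and uniformly to $B=272k\ell$ buckets, with independent random signs, and compute the signed sum of the columns of $K$ in each bucket. Using $K=H-\sigma^2I-\Phi\Lambda\Phi'$, this costs $O(n^2+nmB)$.

For a current set $A$, put $y_j=U_A'z_j$. The procedure needs the free $j\notin A$ with $|y_j|^2>\eta$. From rows $A$ of the sketch and a Cholesky factor of $I+Z_A'Z_A$, we obtain for each bucket the norm of the signed sum of its $y_i$ with $i\notin A$. Estimate $|y_j|$ by the norm for the bucket of $j$.

By (6), at most $4k\ell$ indices outside $A$ have $|y_i|^2>\eta$, and the others have $\sum|y_i|^2\le4k\ell\eta$. A union bound for the former and Markov's inequality for the latter show that the error exceeds $\sqrt\eta/4$ with probability at most

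$$4k\ell/B+64k\ell/B=1/4.$$

Taking the median over $O(\ell)$ independent sketches reduces this to $n^{-3}$. The exact procedure visits $n$ sets $A$, and they depend only on $\bar x$. So all estimates along its path are accurate with probability at least $1-1/n$.

For each $A$, compute $|y_j|$ exactly only if its estimate exceeds $3\sqrt\eta/4$. These candidates include every required index. Each has $|y_j|^2>\eta/4$, so by (6) there are at most $16k\ell$ of them, and each costs $O(km+k^2)$. We thus reproduce the exact blocks at total cost $O(n^2\ell^3)$.

*Solving the system.* By the Woodbury identity, $M^{-1}$ can be applied in $O(n(m+k))$ operations after a preparation costing $O(n(m+k)^2)$. Run conjugate gradients on $H\alpha=\bar t$, starting from zero and preconditioned by $M$. Stop when the residual $\zeta=\bar t-H\tilde\alpha$ satisfies $\lambda_1|\zeta|^2\le\varepsilon\sigma^4$. Then

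$$\|\tilde g-g^o\|^2\le\|\tilde f-\hat f\|^2\le\lambda_1(\tilde\alpha-\alpha)'H(\tilde\alpha-\alpha)\le\lambda_1|\zeta|^2/\sigma^2\le\varepsilon\sigma^2.\tag{10}$$

The preconditioned condition number is at most $3\gamma$. After $j$ iterations, the standard convergence bound gives

$$|\zeta|^2\le4e^{-4j/\sqrt{3\gamma}}\,\mathrm{Tr}(H)\,\bar t'H^{-1}\bar t.$$

The mean of $\mathrm{Tr}(H)\,\bar t'H^{-1}\bar t$ is $n^2\sigma^2(1+\kappa)$. By Jensen's inequality, the good event contributes $O(\sqrt\gamma\log(n(1+\kappa)/\varepsilon))$ to the expected number of iterations, each costing $O(n^2)$.

The exceptional events have total probability at most $5/n$. To cover them, interleave the whole computation with a direct $O(n^3)$ solver and stop when either produces an answer. These events contribute $O(n^2)$ to the expected cost. Now (10) holds on every run, and (2) gives the error bounds. $\square$

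For fixed $\theta$ and $m\le\sqrt n$, the cost is $\tilde O(n^2)$. On the family of Theorem 6 we have $\kappa=O(n^2)$. For that family, the cost of coming within a fixed factor $\rho\in(1,1+\theta)$ of $E^g_{g^o}$ therefore lies between $cn^2$ and $O(n^2(\log n)^{9/2})$, the upper bound being in expectation.

## 5 Choosing the block size

Theorem 9 trades the block size $k$ against a condition number of about $n^{1/k}$. The following example shows that a better partition, different block entries and a different term of small rank cannot improve this exponent.

**Theorem 11** *For all positive integers $k$ and $r$, and all $n\ge2$, there are $C$ and $p$ with $n\lambda_1=\sigma^2$ for which the following holds with probability at least $1/2$. Let $B\succeq0$ be block diagonal for any partition into sets of size at most $k$, and let $T\succeq0$ have rank less than $r$. If $B+T\preceq H\preceq\Gamma(B+T)$, then*

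$$\Gamma\ge\frac{(n/r)^{1/k}}{87k^2}.$$

**Proof.** Put $v=\lfloor(n/r)^{1/k}/(87k)\rfloor$. If $v=0$, the claim follows from $\Gamma\ge1$. Otherwise take $\sigma^2=1$ and $nv$ equally likely cells, on which $f$ takes independent $N(0,v)$ values. Every nonzero eigenvalue equals $1/n$.

Let $X$ count the cells containing more than $k$ inputs. Counting only those with exactly $k+1$ inputs gives

$$\mathrm EX\ge\frac n{e(k+1)^{k+1}v^k}\ge8r.$$

The indicators in $X$ are negatively correlated, so $\mathrm{Var}X\le\mathrm EX$. By Chebyshev's inequality, $X\ge r$ with probability at least $1/2$.

Choose $r$ such cells. The inputs in the $j$th can be split into two nonempty sets so that no block meets both. Let $a_j$ and $b_j$ be the uniform probability vectors on these sets. Then $a_j'Bb_j=0$, and so

$$(a_j+b_j)'B(a_j+b_j)=(a_j-b_j)'B(a_j-b_j)\le(a_j-b_j)'H(a_j-b_j)=|a_j-b_j|^2\le2.$$

Since $T$ has rank less than $r$, it annihilates some $y=\sum_jc_j(a_j+b_j)$ with $\sum_jc_j^2=1$. Each block meets at most $k$ cells, so Cauchy–Schwarz within blocks gives $y'By\le2k$. On the other hand $y'Hy\ge4v$. Thus $\Gamma\ge2v/k$, which implies the claim. $\square$

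In particular, take $\theta$ fixed and the rank at most $n^{1-a}$ for a fixed $a>0$. Theorems 9 and 11 show that the block size needed to guarantee a polylogarithmic condition number is of order exactly $\log n/\log\log n$.

## 6 Discussion

For i.i.d. inputs and known leading eigenfunctions, the detaching point has a computational meaning as well as a statistical one. Once the eigenvalues above $\sigma^2/n$ have been accounted for, the strong dependences that remain are confined to small groups of observations. The accuracy of $g^o$ then costs no more than PBR plus a polylogarithmic number of passes over the covariance matrix, and in the worst case order $n^2$ covariance evaluations are unavoidable. Ferrari Trecate *et al.* (1999) asked how their approach compares with the iterative one of Gibbs and MacKay (1997). Our algorithm uses the first to precondition the second.

The constants in (4) are large, and we have not analysed rounding errors. The hard family is nonstationary, and we do not claim that the factor $1+\theta$ or the term $nm^2$ is optimal. It remains open whether the same running time is possible when the eigenfunctions are not supplied.
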